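# Can a distance-preserving ResNet collapse almost every pair of images? A cosine law for downsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature collapse in spectrally normalised ResNets has been found by explicit search, but appears to be rare on pairs drawn from the data. We ask whether distance preservation forces it to be rare. Consider a convolutional ResNet which preserves all distances up to a distortion $e^\varepsilon$, followed by ideal anti-aliased downsampling. Let the data be stationary Gaussian images with a fraction $\Gamma^{-2}$ of their energy in the pass band. Under a mild condition on the spectrum, we show that the smallest fraction of the typical low-frequency distance that can survive is $\cos(\varepsilon\log\Gamma)+o(1)$ as $\varepsilon\to0$, uniformly in the image size. Once the angle reaches $\pi/2$, almost all images can receive almost the same features. If the input is zero-padded to four or more channels, the angle becomes $\sqrt{2\varepsilon}\log\Gamma/\chi$, where $\chi\tanh\chi=1$. Our lower bounds hold at any depth and assume nothing about intermediate feature maps.

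## 1 Introduction

Single-pass uncertainty methods put a distance-aware output layer on top of a ResNet, and rely on the ResNet to keep different inputs apart [2, 3]. Smith et al. [1] observed that dimension reduction rules out a global guarantee of this kind. They proposed that the quantity which survives downsampling is the distance between low-pass filtered images.

Their argument requires differences of feature maps to be low-frequency dominant at every layer. This often failed in their experiments. Even so, with contractive residual branches, their blockwise conclusion held on every pair of data images they tested. They exhibited collapse only by searching for it.

This suggests a weaker guarantee: collapse exists, but only on atypical pairs. We test this under a very favourable hypothesis, namely that the *whole network* is nearly an isometry before downsampling. There are two reasons to expect the guarantee to hold. A linear convolutional network commutes with low-pass filtering, so it cannot move information out of the pass band. Moreover, a near-isometry which adds no channels is a bijection, and seems to have nowhere to put that information.

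The guarantee nevertheless fails, because a network can hide low-frequency content in the random texture of the same image. We determine how much distortion this costs.

We make three contributions.

1. We find the optimal bound on the typical low-frequency distance, with sharp constants, both with and without channel padding (Theorem 1).
2. We bound the low-frequency distance from below for individual pairs, using only shift equivariance and the overall distortion (Theorem 2).
3. We construct spectrally normalised ReLU ResNets which attain the optimal bound. Their distortion tends to 1 as $\Gamma\to\infty$, while they erase the low-frequency content of almost every image (Theorem 3).

## 2 Theoretical Analysis

We state the main result first and then outline the argument. All proofs are in Appendix B.

### 2.1 How much of the typical distance must survive

Images are vectors in $\mathbb R^{G}$, where $G=\mathbb Z_N^2$ has $n=N^2$ pixels. Let $B_j$ be the set of frequencies with $|\omega|_\infty\le j$. Fix a cutoff $M\ge0$ with $2M+1\le N$, and put $B=B_M$. Let $H$ be the ideal low-pass filter onto $B$, acting on each channel, and let $Q=I-H$. Alias-free decimation of $Hx$ multiplies all norms by one constant, so we measure downsampled distances using $H$. The case $M=0$ is global average pooling.

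A *ResNet of width $C$* pads the image with zeros to $C$ channels and applies finitely many blocks $x\mapsto x+g(x)$. Each branch $g$ is a chain of ReLUs and circular convolutions with biases. Every convolution has spectral norm below 1. Kernel sizes and the number of channels inside a branch are unrestricted.

We call a map $f$ *$\varepsilon$-isometric* if
$$e^{-\varepsilon/2}\|x-y\|\le\|f(x)-f(y)\|\le e^{\varepsilon/2}\|x-y\|\qquad\text{for all }x,y.$$

The data are centred stationary Gaussian images with power spectrum $S$. Let $S_B>0$ be the mean of $S$ on $B$. We call the spectrum *$\kappa$-regular* if
$$S(\omega)\le\kappa S_B\qquad\text{whenever }|\omega|_\infty>M/2 .$$
Every radially non-increasing spectrum is 25-regular, as one sees by comparing with its values on $B_{\lfloor M/3\rfloor}$. For independent samples $x,y$, define
$$\Gamma^2=\frac{\mathbb E\|x\|^2}{\mathbb E\|Hx\|^2},\qquad \sigma(f)^2=\frac{\mathbb E\|Hf(x)-Hf(y)\|^2}{\mathbb E\|Hx-Hy\|^2}.$$
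Let $\sigma_C(\varepsilon)$ be the infimum of $\sigma(f)$ over $\varepsilon$-isometric ResNets of width $C$.

Finally, write $\cos_+t=\cos(\min(t,\pi/2))$, let $\chi=1.1996\ldots$ be the positive root of $\chi\tanh\chi=1$, and set
$$\nu_1=\varepsilon,\qquad \nu_C=\sqrt{2\varepsilon}/\chi\quad(C\ge2).$$

**Theorem 1.** *Fix $\kappa$. For $C=1$ and for every $C\ge4$,*
$$\sigma_C(\varepsilon)=\cos_+(\nu_C\log\Gamma)+o(1)\qquad\text{as }\varepsilon\to0 .$$
*The error is uniform in $N$, $M$, $C$ and the $\kappa$-regular spectrum.*

For large $\Gamma$, collapse of almost every pair therefore becomes possible at
$$\varepsilon\sim\frac{\pi}{2\log\Gamma}\quad\text{without padding},\qquad \varepsilon\sim\frac{\pi^2\chi^2}{8\log^2\Gamma}\quad\text{with padding}.$$
The theory in [1] treats a single channel, while its experiments use zero padding. Padding is an isometry, yet it changes the order of the threshold.

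To interpret $\Gamma$, let $D=N/(2M+1)$ be the downsampling factor.

- White noise has $\Gamma=D$.
- The power law $S=(1+|\omega|)^{-\alpha}$ has $\Gamma\asymp D^{1-\alpha/2}$ for $0\le\alpha<2$. It has $\Gamma^2=O(1+\log D)$ for $\alpha=2$, and bounded $\Gamma$ for $\alpha>2$.
- The spectrum equal to $D$ on $B$ and 1 elsewhere has $\Gamma\sim\sqrt D$. So collapse can be typical even when $B$ carries far more energy than any disjoint band of the same size.

### 2.2 Why moving energy between frequencies requires a spiral

The zero image is fixed by every shift. Seen from there, an equivariant near-isometry preserves autocorrelations, and hence preserves frequency content away from the edge of the band. For $0<\delta\le1/4$, define the inner band $B^\delta=B_{M-2\lfloor\delta M\rfloor}$.

**Lemma 1.** *Let $f$ be shift-equivariant and $\varepsilon$-isometric, with $\varepsilon\le1$. If $v$ has spectrum in $B^\delta$ and $d=f(v)-f(0)$, then $\|Qd\|^2=O(\varepsilon/\delta)\|d\|^2$.*

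At scales much larger than $\|x\|$, any image $x$ looks like the zero image. A small low-frequency perturbation of $x$ can thus leave the pass band only if the resulting feature difference changes direction as the perturbation grows. The next lemma limits the rate of turning. It is a small-distortion estimate of the kind introduced by John [7].

**Lemma 2.** *For every $\eta>0$, the following holds for all sufficiently small $\varepsilon$, in all dimensions. If $f:\mathbb R^n\to\mathbb R^{n'}$ is $\varepsilon$-isometric, $e$ is a unit vector and $0<s\le\rho$, then*
$$\angle\big(f(x+se)-f(x),\ f(x+\rho e)-f(x)\big)\le(1+\eta)\,\nu\log(\rho/s)+\eta$$
*with $\nu=\sqrt{2\varepsilon}/\chi$. If $n'=n$, it holds with $\nu=\varepsilon$.*

Together, the lemmas give a guarantee which involves no data model. Write $\log^+t=\max(\log t,0)$.

**Theorem 2.** *For every $\delta\in(0,1/4]$, the following holds for all $\varepsilon\le\varepsilon_0(\delta)$. Let $f$ be any shift-equivariant $\varepsilon$-isometric map from images to $C$-channel images. If $x-y\neq0$ has spectrum in $B^\delta$, then*
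$$\|Hf(x)-Hf(y)\|\ge\left[\cos_+\!\left(\nu_C\log^+\frac{\|x\|}{\|x-y\|}\right)-\delta\right]\|x-y\|.$$

The lower bound in Theorem 1 follows by resampling the low frequencies of a random image.

## 3 Constructing Counter-Examples

We now make the worst case occur for almost every image at once. Write $x=u+z$, with content $u=Hx$ and texture $z=Qx$. Scalar functions act on images pixel by pixel, and $\cdot$ denotes the pixelwise product.

Let $A$ be a smoothed triangle wave with a short period and slope $\pm1$, and let $K$ be a smooth low-pass filter. Consider the statistic
$$w=KA(z).$$
On a typical image $w$ is negligible, because the oscillations of $A(z)$ average out. However, adding $A'(z)\cdot u$ to the texture changes $w$ by about $K(A'(z)^2\cdot u)\approx u$.

Near the data, $w$ therefore behaves like an additional, empty copy of the pass band. We rotate $u$ into it. The rotation must be switched off before $|u|$ reaches the period of $A$, and we switch it off along a logarithmic spiral. There are about $\log\Gamma$ scales available for this.

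**Theorem 3.** *Fix $\kappa$ and $\theta\in(0,\pi/2]$. As $\Gamma\to\infty$, uniformly in $N$, $M$ and the $\kappa$-regular spectrum, there are $\varepsilon$-isometric ResNets $f$ with*
$$\varepsilon=\frac{\theta+o(1)}{\log\Gamma}\quad(\text{width }1),\qquad\varepsilon=\frac{\chi^2\theta^2+o(1)}{2\log^2\Gamma}\quad(\text{width }4),$$
*such that*
$$\mathbb E\|Hf(x)-(\cos\theta) Hx\|^2=o\big(\mathbb E\|Hx\|^2\big).$$
*At width 4, $Hx$ is placed in the second channel. At width 1, the Lipschitz constants of all the residual branches sum to at most $\theta+o(1)$.*

Take $\theta=\pi/2$. By Markov's inequality, all but a vanishing fraction of images are then downsampled into a ball which is vanishingly small compared with the typical low-frequency distance.

The anti-aliasing filter is essential here. Under plain decimation by an integer factor $D$ dividing $N$, stationarity makes the expected squared feature distance exactly $D^{-2}\,\mathbb E\|f(x)-f(y)\|^2$. A near-isometry then causes no collapse in mean square.

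## 4 Conclusion and Limitations

Distance preservation before downsampling does not by itself make feature collapse rare. Any such guarantee must use the share of the image energy in the pass band. That share enters logarithmically, at a rate which depends on whether channels are added.

Our results are asymptotic in the distortion and concern a single ideal downsampling step. They describe what the constraint permits, and say nothing about which networks training selects. We do not bound the size of the networks in Theorem 3.

Photographs are usually modelled with $\alpha$ near 2, where $\Gamma$ is modest. For them the lower bound is the more relevant half of Theorem 1, while the collapse concerns textured or noisy data. For widths 2 and 3, our proofs only place $\sigma_C$ between the two laws.

## A Background: smooth filters and the constant $\chi$

**De la Vallée Poussin filters.** For integers $j,k\ge0$ with $2k+1\le N$, let $K_{j,k}$ be the symmetric filter with frequency response $|B_k|^{-1}\mathbf 1_{B_{j+k}}*\mathbf 1_{B_k}$. This response lies in $[0,1]$, equals 1 on $B_j$, vanishes outside $B_{j+2k}$, and sums to $|B_{j+k}|$. The kernel is a normalised product of two Dirichlet kernels. By Cauchy–Schwarz and Parseval, its $\ell^1$ norm is at most
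$$\big(|B_{j+k}|/|B_k|\big)^{1/2}\le\frac{2j+2k+1}{2k+1}.$$

Put $K=K_{M,M}$ and $p=|B|/n$. Then $KH=HK=H$ and $\|K\|\le1$. The kernel of $K$ has $\ell^1$ norm at most 2, and every entry of $K^2$ has absolute value at most $4p$.

**The constant $\chi$.** Substituting $q=e^{-2y}$ and differentiating gives
$$\max_{q>0}\frac{q\log^2q}{(1+q)^2}=\max_y\frac{y^2}{\cosh^2y}=\chi^2(1-\tanh^2\chi)=\chi^2-1.\tag{1}$$
On $[0,1]$ and on $[-q,0]$, the function $\log|t|$ has variance 1, and its two means differ by $\log q$. Its variance on $[-q,1]$ is therefore $1+q\log^2q/(1+q)^2$. In particular, its standard deviation on $I_*=[-e^{-2\chi},1]$ equals $\chi$.

## B Proofs omitted from the main text

### B.1 Proofs for Section 2.2

**Proof of Lemma 1.** Let $T_t$ be a shift. Since $T_tf(0)=f(0)$, we have $T_td-d=f(T_tv)-f(v)$. Hence
$$\langle T_td,d\rangle=\|d\|^2-\tfrac12\|T_td-d\|^2=\langle T_tv,v\rangle+O(\varepsilon)\|v\|^2 .$$
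Take $k=\lfloor\delta M\rfloor$ and $j=M-2k$. The kernel of $K_{j,k}$ has $\ell^1$ norm at most $3/\delta$. Summing against this kernel gives
$$\|Hd\|^2\ge\langle K_{j,k}d,d\rangle=(1+O(\varepsilon/\delta))\|v\|^2 .$$
Since $\|d\|^2=(1+O(\varepsilon))\|v\|^2$, the claim follows. ∎

**Proof of Lemma 2.** Assume $x=0$ and $f(0)=0$. We show that for each fixed $\Lambda\geq2$,
$$\angle(f(e),f(Le))\le\nu\,(\log L+c_0+o(1))\qquad(1\le L\le\Lambda).\tag{2}$$
Here $c_0$ is absolute, and the $o(1)$ depends only on $\varepsilon$ and $\Lambda$.

This suffices. Cut $[s,\rho]$ into at most $1+\log(\rho/s)/\log\Lambda$ intervals whose endpoints have ratio at most $\Lambda$. Apply (2) to a rescaling of $f$ on each interval, and add the angles. Choosing $\log\Lambda\ge(c_0+1)/\eta$, and then $\varepsilon$ small, gives the lemma.

*Arbitrary target dimension.* Put $c(t)=e^{-\varepsilon/2}f(te)$. Then $\|c'\|\le1$ almost everywhere, and the mean of $c'$ on any interval has norm at least $e^{-\varepsilon}$. So the variance of $c'$ on every interval is at most $2\varepsilon$.

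Fix a unit vector $w$, and let $\varphi$ be the even part of $\langle c',w\rangle/\sqrt{2\varepsilon}$. Its standard deviation on every interval is at most 1. Let $m_L$ be its mean on $[0,L]$. By Minkowski's inequality, the even function
$$\psi(t)=\int_1^L\varphi(\lambda t)\,\frac{d\lambda}\lambda$$
has standard deviation at most $\log L$ on every interval. For $0<t\le1$,
$$\psi(t)-\psi(1)=\int_t^1\big(\varphi(y)-\varphi(Ly)\big)\frac{dy}y=(m_L-m_1)\log t+\int_t^1h(y)\frac{dy}y ,$$
where $\|h\|_{L^2[0,1]}\le2$. By the dual form of Hardy's inequality, the last integral has $L^2[0,1]$ norm at most $2\|h\|_{L^2[0,1]}\le4$. Taking standard deviations on $I_*$ yields
$$\chi\,|m_L-m_1|\le\log L+6 .$$

Now $\sqrt{2\varepsilon}\,m_L$ is the $w$-component of the mean of $c'$ on $[-L,L]$. By the variance bound, that mean is within $\sqrt{2\varepsilon}$ of $c(L)/L$. Since $w$ was arbitrary,
$$\|c(L)/L-c(1)\|\le\frac{\sqrt{2\varepsilon}}\chi(\log L+6+2\chi).$$
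Both vectors have norm in $[e^{-\varepsilon},1]$, so (2) follows.

*Equal dimensions.* The case $n=1$ is trivial, so let $n\ge2$. The image of $f$ is closed, and it is open by invariance of domain. Thus $f$ is onto.

Polarisation gives $\langle f(z),f(z')\rangle=\langle z,z'\rangle+O(\varepsilon)(\|z\|^2+\|z'\|^2)$. We may test against vectors $f(z')$ of norm $\rho$ in every direction. For orthonormal $e_1,e_2$ and $|\alpha_1|,|\alpha_2|\le1$, this gives
$$f\big(\rho(\alpha_1e_1+\alpha_2e_2)\big)=\alpha_1f(\rho e_1)+\alpha_2f(\rho e_2)+O(\varepsilon\rho).\tag{3}$$
This proves (2) for $L\le2$, so assume $L\ge2$.

Let $e_1=e$ and $w_1=f(e)/\|f(e)\|$. Choose a unit vector $w_2\perp w_1$ with $f(Le)\in\operatorname{span}(w_1,w_2)$. The vector $f^{-1}(w_2)$ has norm $1+O(\varepsilon)$ and inner product $O(\varepsilon)$ with $e_1$. Hence some unit vector $e_2\perp e_1$ satisfies $f(e_2)=w_2+O(\varepsilon)$.

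Identify $\operatorname{span}(e_1,e_2)$ with $\mathbb C$. Let $U$ be the linear isometry with $Ue_j=w_j$, and put $Z(z)=U^\top f(z)-z$. By (3), $f(z)=Uz+O_\Lambda(\varepsilon)$ for $|z|\le\Lambda$. Expanding $\|f(z)-f(z')\|^2$ on this disc gives
$$|\langle Z(z)-Z(z'),z-z'\rangle|\le\tfrac\varepsilon2|z-z'|^2+O_\Lambda(\varepsilon^2).\tag{4}$$

The average of $e^{-i\phi}Z(e^{i\phi}z)$ over $\phi$ also satisfies (4), and has the form $\mu(|z|)z$. Apply (4) to this average at $z=\rho\geq1$ and $z'=\rho(1+h\pm ih)$, with $h>0$. Write $\rho'=|z'|$ and $\Delta=\mu(\rho')-\mu(\rho)$. The two inner products are
$$2\rho^2h^2\operatorname{Re}\mu(\rho')+\rho^2h(\operatorname{Re}\Delta\pm\operatorname{Im}\Delta).$$
Subtracting them gives $|\operatorname{Im}\Delta|\le\varepsilon h+O_\Lambda(\varepsilon^2/h)$.

Take $J=\lceil\varepsilon^{-1/4}\rceil$, and choose $h$ with $|1+h+ih|^J=L$. Then $h\asymp_\Lambda\varepsilon^{1/4}$ and $Jh=\log L+o(1)$. Summing over the $J$ steps,
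$$|\operatorname{Im}\mu(L)-\operatorname{Im}\mu(1)|\le\varepsilon\log L+o(\varepsilon).\tag{5}$$

For $\rho\in\{1,L\}$, equation (3) gives $\mu(\rho)=(Z(\rho)-iZ(i\rho))/(2\rho)+O(\varepsilon)$. Applying (4) to the three pairs among $0,\rho,i\rho$ gives $\operatorname{Im}Z(\rho)+\operatorname{Re}Z(i\rho)=O(\varepsilon\rho)+o(\varepsilon)$. Therefore
$$\operatorname{Im}\mu(\rho)=\operatorname{Im}Z(\rho)/\rho+O(\varepsilon)+o(\varepsilon).$$
Finally, $\operatorname{Im}Z(1)=0$ and $\operatorname{Im}Z(L)=\langle f(Le),w_2\rangle$. Since $f(Le)/L=w_1+O_\Lambda(\varepsilon)$, inequality (5) proves (2). ∎

**Proof of Theorem 2.** Put $s=\|x-y\|$, $e=(y-x)/s$ and $\tau=\nu_C\log^+(\|x\|/s)$. We may assume $\tau<\pi/2$. Fix a small $\eta>0$, and let $\rho=\max(s,\|x\|)/\eta$. We add three angles.

- By Lemma 2, the angle from $f(y)-f(x)$ to $f(x+\rho e)-f(x)$ is at most $(1+\eta)(\tau+\nu_C\log(1/\eta))+\eta$.
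- The latter vector is within $2e^{\varepsilon/2}\eta\rho$ of $d=f(\rho e)-f(0)$, so its angle to $d$ is $O(\eta)$.
- By Lemma 1, the angle from $d$ to the range of $H$ is $O(\sqrt{\varepsilon/\delta})$.

The angle from $f(y)-f(x)$ to the range of $H$ is thus at most $\tau+O(\eta)+o(1)$. This vector has norm at least $e^{-\varepsilon/2}s$, and $\cos_+$ is 1-Lipschitz. Choose $\eta$ small in terms of $\delta$, and then $\varepsilon$ small. ∎

### B.2 Proofs for Section 3

Rescale the data so that the pixels of $z=Qx$ have variance 1. This only changes the biases of the final network. The image $u=Hx$ is independent of $z$, and its pixels have variance $r^2=1/(\Gamma^2-1)=pS_B$. Put
$$\ell=\log(1/r)=\log\Gamma+o(1).$$
Implied constants may depend on $\kappa$ and $\theta$. We write $X\approx Y$ when $\mathbb E\|X-Y\|^2=o(nr^2)$.

We first show that oscillating functions of the texture average out.

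**Lemma 3.** *Let $b:\mathbb R\to[-1,1]$ have period $2\pi/\ell$ and mean zero. If $v$ is a random image independent of $z$, then*
$$\mathbb E\|H(b(z)\cdot v)\|^2\le\mathbb E\|K(b(z)\cdot v)\|^2=O(r^2)\,\mathbb E\|v\|^2 .$$

**Proof.** The first inequality follows from $HK=H$. Let $R(t)=\mathbb E z_0z_t$. By Parseval and regularity,
$$\sum_tR(t)^2=\frac1n\sum_{\omega\notin B}S(\omega)^2\le\kappa S_B\,R(0)=\frac{\kappa r^2}p .$$
So at most $4\kappa r^2/p$ lags have $|R(t)|>1/2$.

At every other lag, the law of $(z_0,z_t)$ modulo $2\pi/\ell$ has its $(j,k)$ Fourier coefficient bounded by $e^{-\ell^2(j^2+k^2)/4}$. Its density relative to the uniform law is therefore $1+O(e^{-\ell^2/4})$. Hence $\mathbb E\,b(z_0)b(z_t)=O(e^{-\ell^2/4})=O(r^2)$.

Given $v$, the expectation of $\|K(b(z)\cdot v)\|^2$ is the quadratic form of the symmetric matrix with entries $(K^2)_{tt'}\,\mathbb E\,b(z_t)b(z_{t'})$. By Appendix A, each absolute row sum is at most $4p\cdot4\kappa r^2/p+4\cdot O(r^2)$. This bounds the operator norm. ∎

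**Proof of Theorem 3.**

*Step 1: the spiral.* Choose a smooth $\vartheta:[0,\infty)\to[0,\theta]$ with
$$\vartheta=\theta\ \text{ on }[0,\ell r],\qquad\vartheta=0\ \text{ on }[\ell^{-5},\infty),\qquad|t\vartheta'(t)|\le\beta=\frac{\theta+o(1)}\ell .$$
This is possible because the transition has logarithmic length $\ell-6\log\ell$.

On $\mathbb C=\mathbb R^2$, let $W(\xi)=i\vartheta(|\xi|)\xi$, with components $W_1,W_2$. Writing $\hat\xi=\xi/|\xi|$, its derivative is $h\mapsto i\vartheta h+|\xi|\vartheta'\langle\hat\xi,h\rangle\, i\hat\xi$. Thus
$$|W|\le2\ell^{-5},\qquad\|dW\|\le\theta+\beta,\qquad|\langle dW\,h,h\rangle|\le\tfrac\beta2|h|^2.\tag{6}$$
Since the pixels of $u$ are Gaussian,
$$u\cdot\mathbf 1_{|u|>\ell r}\approx0.\tag{7}$$

*Step 2: a near-isometry of width 1.* Round the corners of a triangle wave to obtain a smooth function $A$ with period $2\pi/\ell$, mean zero and $|A|\le2/\ell$. We can arrange that $a=A'$ satisfies $|a|\le1$ and $|a'|=O(\ell^2)$, and that $|a|=1$ outside a fraction $O(1/\ell)$ of each period. For an arbitrary image $x$, define
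$$\Phi(x)=Hx+iKA(Qx),$$
$$V(x)=d\Phi(x)^\top W(\Phi(x))=HW_1(\Phi(x))+Q\big(a(Qx)\cdot KW_2(\Phi(x))\big).$$
Let $F$ be the time-one flow of $V$.

We have $\|d\Phi\,v\|^2=\|Hv\|^2+\|K(a(Qx)\cdot Qv)\|^2\le\|v\|^2$. Also,
$$dV\,v=d\Phi^\top\,dW\,d\Phi\,v+Q\big(a'(Qx)\cdot KW_2(\Phi(x))\cdot Qv\big).$$
The kernel of $K$ has $\ell^1$ norm at most 2, so the second term has operator norm $O(\ell^{-3})$. By (6), at every $x$,
$$\|dV\|\le\theta+o(1),\qquad|\langle dV\,v,v\rangle|\le\big(\tfrac\beta2+O(\ell^{-3})\big)\|v\|^2 .$$
Differentiating the squared distance between two trajectories shows that $F$ is $(\beta+O(\ell^{-3}))$-isometric.

*Step 3: its action on the data.* We compare the trajectory of $x=z+u$ with
$$x_t=z+\cos(\theta t)\,u+\sin(\theta t)\,Q(a(z)\cdot u).$$
All estimates are uniform in $t\in[0,1]$. First,
$$\begin{aligned}A(Qx_t)&\approx A\big(z+\sin(\theta t)\,a(z)\cdot u\big)\\&\approx A(z)+\sin(\theta t)\,a(z)^2\cdot u\\&\approx A(z)+\sin(\theta t)\,u.\end{aligned}$$
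The first line uses $H(a(z)\cdot u)\approx0$, from Lemma 3. The second is Taylor's formula, whose expected squared error is $O(n\ell^4r^4)$. For the third, each pixel of $z$ is nearly uniform modulo the period. It therefore has $a^2=1$ with probability $1-O(1/\ell)$, independently of $u$.

Lemma 3 with $b=\ell A/2$ and $v=\mathbf 1$ gives $\mathbb E\|KA(z)\|^2=O(nr^2/\ell^2)$. Since $Ku=u$, we conclude that $\Phi(x_t)\approx e^{i\theta t}u$. By (6) and (7), $W(\Phi(x_t))\approx i\theta e^{i\theta t}u$. Consequently
$$V(x_t)\approx-\theta\sin(\theta t)\,u+\theta\cos(\theta t)\,Q(a(Qx_t)\cdot u).$$
We may replace $a(Qx_t)$ by $a(z)$ here. Indeed, pixel by pixel,
$$|a(Qx_t)-a(z)|\,|u|\le O(\ell^3r)\,|Q(a(z)\cdot u)|+2|u|\mathbf 1_{|u|>\ell r},$$
and the right side is $\approx0$. Hence $V(x_t)\approx\dot x_t$.

Gronwall's inequality gives
$$\|F(x)-x_1\|\le e^{\operatorname{Lip}V}\int_0^1\|V(x_t)-\dot x_t\|\,dt .$$
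So $F(x)\approx x_1$, and $HF(x)\approx(\cos\theta) u$.

*Step 4: width 4.* Define the plane curve $\gamma(t)=te^{i\vartheta(|t|)}=\gamma_1(t)+i\gamma_2(t)$ for $t\in\mathbb R$. We claim that
$$\big(1-(\chi^2-1)\beta^2\big)|t-t'|^2\le|\gamma(t)-\gamma(t')|^2\le(1+\beta^2)|t-t'|^2.\tag{8}$$
The upper bound follows from $|\gamma'|^2\le1+\beta^2$. If $tt'\ge0$, the lower bound follows from $|\gamma(t)|=|t|$. Otherwise write $t'=-qt$. The two values of $\vartheta$ differ by at most $\beta|\log q|$, so
$$|\gamma(t)-\gamma(t')|^2\ge t^2\big((1+q)^2-q\beta^2\log^2q\big).$$
Now (1) gives (8).

For an arbitrary image $x$, with $u=Hx$ and $z=Qx$, set
$$F(x)=\big(z,\ \gamma_1(u),\ \gamma_2(u)\cdot\cos(\ell z),\ \gamma_2(u)\cdot\sin(\ell z)\big).$$
Since $|\gamma_2|\le\ell^{-5}$, the law of cosines in the last two channels gives
$$\|F(x)-F(x')\|^2=\big(1+O(\ell^{-8})\big)\|z-z'\|^2+\|\gamma(u)-\gamma(u')\|^2 .$$
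By (8), multiplying $F$ by a suitable scalar $1+o(1)$ makes it $\varepsilon$-isometric with $\varepsilon=(1+o(1))\chi^2\beta^2/2$.

On the data, (7) gives $\gamma(u)\approx e^{i\theta}u$. Applying Lemma 3 to the last two channels yields $HF(x)\approx(0,(\cos\theta) u,0,0)$.

*Step 5: realisation by ReLU ResNets.* We first truncate. Modify $A$ outside $[-T,T]$ so that it has compact support and obeys the same derivative bounds. In Step 4, replace the phase $\ell z$ by $\zeta(z)$, where $\zeta$ is smooth and compactly supported, $\zeta(t)=\ell t$ on $[-T,T]$, and $|\zeta'|\le\ell$.

The distortion bounds are unchanged. As $T\to\infty$, the modified maps converge pointwise and are uniformly Lipschitz, so they converge in mean square. Fix $T$ large.

The width-1 map is the flow of the bounded field $V$. This field is a composition of convolutions and pixelwise maps. Each coordinate of a pixelwise map is either linear or a smooth compactly supported function of some channels. For the product $a(Qx)\cdot KW_2$, this holds after inserting a cutoff equal to 1 on the bounded range of $KW_2$.

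The width-4 map is obtained from $(x,0,0,0)$ in three stages.

1. Rotate the low frequencies of channels 1 and 2 through $\pi/2$, giving $(z,u,0,0)$.
2. Apply the time-one flow of $W$ to channels 2 and 3.
3. Apply to $\xi=x_3+ix_4$ the time-one flow of $i\zeta(x_1)\xi$, smoothly cut off outside $|\xi|\le1$. Here $x_j$ denotes channel $j$.

Stage 1 and the final scalar are exact products of convolutions close to the identity, so they are products of residual blocks. Stages 2 and 3 are flows of bounded fields of the same form as $V$. It remains to approximate any such flow.

Put $\|g\|_*=\sup\|g\|+\operatorname{Lip}(g)$. Linear interpolation on a fine regular triangulation approximates a smooth compactly supported function in this norm. Every continuous piecewise affine function with finitely many pieces is computed by a ReLU network [12], which we apply using $1\times1$ convolutions.

Approximation in $\|\cdot\|_*$ passes to compositions when the limiting maps have bounded Lipschitz derivatives. To see this, write
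$$f_2\circ f_1-F_2\circ F_1=(f_2-F_2)\circ f_1+(F_2\circ f_1-F_2\circ F_1)$$
and differentiate the last term almost everywhere. So there are convolutional ReLU networks $g$ with $\|g-V\|_*$ arbitrarily small.

The field $V$ and its first two derivatives are bounded. Let $F$ be its time-one flow. The discrete Gronwall inequality, applied first to trajectories and then to their Jacobians, gives
$$\big\|(I+g/m)^{\circ m}-F\big\|_*=O_V\big(\|g-V\|_*+1/m\big).$$
We can make this small enough to retain all the estimates above, including after composing the stages.

For large $m$, positive homogeneity of the ReLU lets us distribute the factor $1/m$ among the layers of $g$ so that every convolution has spectral norm below 1. At width 1, the Lipschitz constants of the $m$ branches sum to $\operatorname{Lip}(g)\le\theta+o(1)$. ∎

### B.3 Proof of Theorem 1

*Lower bound.* Let $f$ be an $\varepsilon$-isometric ResNet. Fix a small $\delta$, and let $P$ be the projection onto the frequencies in $B^\delta$. Take independent samples $x,x'$, and put $v=P(x'-x)$ and $y=x+v$.

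Conditionally on $(I-P)x$, the images $x$ and $y$ are independent and identically distributed. The law of total variance therefore gives
$$\mathbb E\|Hf(x)-Hf(x')\|^2\ge\mathbb E\|Hf(x)-Hf(y)\|^2 .$$

The set $B\setminus B^\delta$ has at most $4\delta|B|$ elements, all with $|\omega|_\infty>M/2$. By regularity,
$$\mathbb E\|v\|^2\ge2(1-4\kappa\delta)\,\mathbb E\|Hx\|^2 .$$
The event $\|v\|\le\delta\|x\|/\Gamma$ contributes at most $\delta^2\,\mathbb E\|Hx\|^2$ to $\mathbb E\|v\|^2$. Off this event, $\log^+(\|x\|/\|v\|)\le\log\Gamma+\log(1/\delta)$. Theorem 2 now gives
$$\sigma(f)\ge\sqrt{1-4\kappa\delta-\delta^2}\,\big(\cos_+(\nu_C\log\Gamma)-\delta-\nu_C\log(1/\delta)\big).$$
Let $\varepsilon\to0$, and then $\delta\to0$.

*Upper bound.* For uniformity, it suffices to treat an arbitrary sequence of instances with $\varepsilon\to0$. Passing to a subsequence, assume that $C=1$ throughout or $C\ge4$ throughout, and that $\nu_C\log\Gamma\to\tau\in[0,\infty]$.

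If $\tau=0$, use the network whose branches are zero. Otherwise $\Gamma\to\infty$. For any fixed $0<\theta<\min(\tau,\pi/2)$, the network of Theorem 3 is eventually $\varepsilon$-isometric, and it has $\sigma(f)\to\cos\theta$. Channels beyond the fourth are left at zero. Letting $\theta$ increase to $\min(\tau,\pi/2)$ completes the proof. ∎

## C Related Work

The closest work is Smith et al. [1], which introduced the frequency analysis of feature collapse, building on invertible ResNets [4] and anti-aliased downsampling [5]. Our proofs do not use its theorems. Haider et al. [6] give stability bounds for linear strided layers, and Nachum et al. [16] study how randomly initialised convolutional layers change the geometry of their inputs. We know of no earlier sharp bound, or collapse construction, for typical low-pass distances under a constraint on the overall distortion.

Rotation under small strain goes back to John [7], whose work also gave rise to the mean oscillation estimates that motivate the first half of the proof of Lemma 2. Logarithmic spirals are known to be extremal in the plane [8, 9]. Matoušková [10] and Kalton [11] study how far near-isometries can be from linear maps in high dimension. Lemma 2 is a tool in this tradition, which we prove in the dimension-free form that we need.

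Residual representations of smooth bi-Lipschitz maps were studied by Bartlett et al. [13]. Storing a message in the position of a host signal relative to a periodic grid is the idea behind quantisation index modulation [14]. Chu et al. [15] observed that trained image translation models can hide information in high-frequency signals. Our construction performs this kind of hiding with a shift-equivariant near-isometry, at asymptotically the least possible distortion.
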